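# Geometric Gain and the Constant-Distance Assumption: Hoop Robots with Convex Internal Tracks on an Inclined Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric PID controllers for hoop robots have been derived for actuators whose center of mass stays at a constant distance from the hoop center. This paper asks whether that assumption can be dropped. We let the actuator follow a smooth, positively curved track around the center, a class that includes the off-center pendulum. We assume ideal rolling, nonsingular actuation, and an inclination below the static limit. When the hoop is made to roll slowly at constant speed, each revolution multiplies small oscillations of the actuator by a factor that, to leading order, is independent of the speed. We compute this factor and prove an isoperimetric inequality for it. As a consequence, the concentric circle is the only track in the class that can slowly climb both a ramp and its mirror image with stable internal motion. Every other track with an axis of symmetry through the center is unstable in slow ascent and exponentially stable in slow descent. Near the static limit, and under a centering condition on the track, the instability produces unbounded actuator velocities from initial states arbitrarily close to steady rolling. These conclusions hold for every controller that keeps zero tracking error invariant, whatever its gains and whatever the internal friction.

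## I. Introduction

A hoop robot is a circular body that rolls without slip and is driven by an internal mass. It has two degrees of freedom and one motor. Once the motor is committed to making the hoop follow a reference, the internal mass moves according to the *zero dynamics* [1]. Tracking is useful only if this motion is well behaved.

Madhushani, Maithripala and Berg [2] control a hoop robot on an incline by combining the geometric PID controller of [3] with an inner loop that they call feedback regularization. They require the actuator center of mass to remain at a constant distance from the hoop center, as does the extension to spheres in [4]. This excludes a pendulum with an off-center pivot and a cart on a non-circular track. The restriction is presented in [2] as a convenience. We ask what these excluded mechanisms actually do, and find that within a large class the restriction is necessary.

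Putkaradze and Rogers derive the equations of disks and balls with point masses on general rails, and compute optimal controls numerically [5], [6]. To our knowledge, the dependence of the zero dynamics on the shape of the rail has not been studied. It is known that constraints enforced by feedback can leave non-Lagrangian reduced dynamics [7], [8]. It is also known that a slow cyclic change of parameters can amplify a linear non-Hamiltonian oscillation by a rate-independent factor [9], [10]. The effect studied here is of that kind. What is special to the hoop is that its sign can be determined for tracks far from circular.

*The first contribution is a sign identity for this factor, which singles out the concentric circle among convex tracks with nonsingular actuation.* A nonlinear stability criterion, valid at all sufficiently low speeds with no resonances excluded, turns the identity into a rigidity theorem.

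A local instability might merely saturate in a small oscillation. *The second contribution is a proof that, for well-centered tracks near the static limit, slow climbing leads to unbounded actuator velocities.* Bounded actuator velocity is part of the control objective in [2].

Departing from the circle also has a use. *The third contribution is an explicit asymmetric track whose zero dynamics is exponentially stable in slow forward rolling on all sufficiently gentle slopes,* including level ground. For nearly circular tracks we also compute the gain at every nonresonant speed.

Section II gives the stability criterion in a general setting. Section III derives the zero dynamics of the hoop. Section IV states the rigidity and runaway theorems and their consequences for feedback regularization. Section V treats nearly circular tracks. The theorems are proved in the Appendix.

## II. Slowly Driven Zero Dynamics

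Let $A,B,T$ be smooth functions of $(\phi,\theta)$, $2\pi$-periodic in each variable. Subscripts $\phi,\theta$ denote partial derivatives. For a constant $\omega\ne0$, consider the system with state $z=(\phi,H)$,

$$
A\dot\phi=H-B\omega,\qquad \dot H=T,\qquad \theta=\omega t. \tag{1}
$$

**Assumption 1.** The function $A$ is positive, and there is a smooth $2\pi$-periodic function $\phi_0(\theta)$ along which $T=0$ and $T_\phi<0$.

We call $z_0(\theta)=(\phi_0(\theta),0)$ the *posture*. The *frozen system* is obtained by fixing $\theta$ and setting $\omega=0$. It has a center at the posture and preserves the area $d\mu=A\,d\phi\,dH$. For a bounded set $D_t$ carried by (1), Liouville's formula gives

$$
\frac{d}{dt}\mu(D_t)=\omega\int_{D_t}\kappa\,d\mu,\qquad \kappa\triangleq\frac{A_\theta-B_\phi}{A}. \tag{2}
$$

Define the *geometric gain*

$$
\Lambda\triangleq\int_0^{2\pi}\kappa(\phi_0(\theta),\theta)\,d\theta. \tag{3}
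$$

**Theorem 1.** *Let Assumption 1 hold and let $\Lambda\neq0$. There are $\delta,\omega_0,C>0$ such that the following hold whenever $0<|\omega|<\omega_0$.*

1. *System (1) has a solution $z_\omega(t)=z_0(\omega t)+O(\omega)$ of period $2\pi/|\omega|$. Both Floquet multipliers have modulus $\exp\big(\tfrac12\operatorname{sgn}(\omega)\Lambda+O(\omega)\big)$.*
2. *If $\omega\Lambda<0$, every solution with $|z(t_0)-z_\omega(t_0)|\le\delta$ satisfies, for $t\ge t_0$,*
$$|z(t)-z_\omega(t)|\le Ce^{-|\omega\Lambda||t-t_0|/8\pi}\,|z(t_0)-z_\omega(t_0)|.$$
3. *If $\omega\Lambda>0$, the same estimate holds for $t\le t_0$. In particular, no other solution remains within $\delta$ of $z_\omega$ for all future time.*

We call slow motion in a given direction *steady* if, for every $\varepsilon>0$, there is a speed $0<|\omega|<\varepsilon$ in that direction at which a nonempty open set of solutions stays within $\varepsilon$ of the posture for all $t\ge0$. This is a weak form of stability. By Theorem 1 it holds when $\omega\Lambda<0$ and fails when $\omega\Lambda>0$.

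## III. Hoop Dynamics with a Convex Track

We use the frames of [2]. The vector $\mathbf e_1$ lies along the ramp, $\mathbf e_2$ is its outward normal, and $e_g=\sin\beta\,\mathbf e_1+\cos\beta\,\mathbf e_2$ points vertically up. The hoop is balanced, with radius $r$, mass $m_h$ and counterclockwise rotation angle $\theta$. Its center has velocity $-r\dot\theta\,\mathbf e_1$, so it climbs when $\beta\dot\theta<0$. As in [2], contact and rolling are ideal constraints and the torque is not limited.

The actuator has mass $m_a$, central moment of inertia $\mathbb I_a$ and attitude $\phi$. Put

$$
j=\frac{\mathbb I_a}{m_a},\qquad \nu=\frac{m_h+m_a}{m_a}>1,\qquad \psi=\phi-\theta,
$$

and let $\mathbf n=(\sin\phi,-\cos\phi)$ and $\mathbf t=(\cos\phi,\sin\phi)$. The actuator center of mass follows a convex curve fixed in the hoop, with support function $h$, and the actuator stays aligned with the tangent. Its position relative to the hoop center is

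$$
p=h(\psi)\,\mathbf n+h'(\psi)\,\mathbf t .
$$

The radius of curvature is $\varrho=h+h''$, and we write $U=|p|^2=h^2+h'^2$. The constant-distance assumption is $h\equiv l$. A pendulum of length $l$ pivoted at distance $\epsilon$ from the center has $h=l+\epsilon\cos\psi$.

**Assumption 2.** The function $h$ is smooth and $2\pi$-periodic, and

$$
h>0,\qquad \varrho>0,\qquad U\le r^2,\qquad j>\varrho\,(r-h).
$$

The inclination satisfies $|\beta|<\beta_{\max}\triangleq\arcsin\big(h_{\min}/(\nu r)\big)$.

We will see that the condition on $j$ says that the motor never loses authority over $\ddot\theta$. For the circle it reads $\mathbb I_a+m_al^2>m_alr$, which is the condition for the input transformation in [2] to be invertible everywhere. The bound on $\beta$ allows the robot to stand still at every hoop angle.

Let $q=p+r\mathbf e_2$ be the actuator position relative to the contact point. The motor does no work in a rigid rotation of the whole robot about that point. When $\theta=\omega t$, d'Alembert's principle for this displacement gives

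$$
\frac{d}{dt}\big(j\dot\phi+q\times\dot q\big)=g(c-X),
$$

where

$$
c=\nu r\sin\beta,\qquad X=p\times e_g=h\sin\chi+h'\cos\chi,\qquad \chi=\phi+\beta .
$$

Following a practice familiar from walking robots [11], we use the momentum $H=j\dot\phi+q\times\dot q$ as a state. Since $p_\phi=\varrho\,\mathbf t$ and $p_\theta=-h'\mathbf n-h''\mathbf t$, the zero dynamics is (1) with

$$
\begin{aligned}
A&=j+q\times p_\phi=j+\varrho\,(h-r\cos\phi),\\
B&=q\times p_\theta=h'(h'+r\sin\phi)-h''(h-r\cos\phi),\\
T&=g(c-X).
\end{aligned} \tag{4}
$$

Assumption 2 gives $A>0$. Also $A_\theta-B_\phi=2p_\theta\times p_\phi$, so

$$
\kappa=-\frac{2\varrho h'}{A}. \tag{5}
$$

Friction between the actuator and the hoop acts along the same coordinate as the motor, and therefore does not enter (4).

Finally, $X_\phi=\varrho\cos\chi$, $X=\pm h$ at $\chi=\pm\pi/2$, and $|c|<h_{\min}$. Hence for each $\theta$ there is exactly one solution $\phi_0(\theta)$ of $X=c$ with $|\chi|<\pi/2$, and Assumption 1 holds. We write $\Lambda(\beta)$ for the resulting gain.

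## IV. Constant-Speed Tracking for the Hoop

### A. Rigidity of the Circle

For $\beta\ne0$ define the *climbing gain* $G(\beta)=-\operatorname{sgn}(\beta)\Lambda(\beta)$. If $G(\beta)>0$, Theorem 1 shows that slow ascent is unstable and slow descent is exponentially stable. The ramps $\beta$ and $-\beta$ are equally steep and rise in opposite directions.

For $\beta>0$ define the following functions of $\psi$:

$$
w=\sqrt{U-c^2},\qquad e^{i\chi_\pm}=\frac{w\pm ic}{h+ih'},\qquad A_\pm=j+\varrho\big(h-r\cos(\chi_\pm\mp\beta)\big).
$$

Let $L$ be the length of the track and $\mathcal A$ the area it encloses. Let $p_S=\frac1{2\pi}\int_0^{2\pi}p\,d\phi$ be its Steiner point and $p_C$ the centroid of the enclosed region, both measured from the hoop center.

**Theorem 2.** *Under Assumption 2, $\Lambda$ is real analytic on $(-\beta_{\max},\beta_{\max})$. For $0<\beta<\beta_{\max}$,*

$$
G(\beta)+G(-\beta)=4r\sin\beta\int_0^{2\pi}\frac{\varrho^2\big(\nu j+(\nu-1)\varrho h\big)}{w\,U A_+A_-}\;h'^2\,d\psi, \tag{6}
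$$

*and consequently*

$$
G(\beta)+G(-\beta)\ge\frac{4\nu j\sin\beta}{r^2(2r+j/\varrho_{\min})^2}\left(\frac{L^2-4\pi\mathcal A}{2\pi}+\pi|p_S|^2\right). \tag{7}
$$

*The right side is positive unless $h$ is constant. If the track has an axis of symmetry through the hoop center, then $G(\beta)=G(-\beta)$.*

Thus every off-center pendulum and every centered non-circular ellipse satisfying Assumption 2 is unstable in slow ascent, at every admissible nonzero inclination.

**Corollary 1.** *Under Assumption 2 the following are equivalent.*

1. *The track is a circle concentric with the hoop.*
2. *For some $\beta\in(0,\beta_{\max})$, slow climbing is steady on both ramps $\pm\beta$.*
3. *Slow rolling is steady in both directions for all $\beta$ in some nonempty open interval.*

*Proof.* If $h$ is constant, then $B=0$ and $A,T$ do not depend on $\theta$. The function $H^2/2-\int AT\,d\phi$ is then conserved and has a strict minimum at the posture, which gives 2 and 3. By Theorem 1, statement 2 forces $G(\pm\beta)\le0$, and (6) gives $h'\equiv0$. Statement 3 forces $\Lambda=0$ on an interval, hence everywhere by analyticity, and (6) applies again. ∎

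### B. Unbounded Actuator Velocity

**Theorem 3.** *Let Assumption 2 hold, let $h$ be nonconstant, and suppose that $|p_S|,|p_C|\le\frac23h_{\min}$. There is $\beta_1\in(0,\beta_{\max})$ with the following property. Let $\beta_1<|\beta|<\beta_{\max}$ and $G(\beta)\ge G(-\beta)$. Then, at every sufficiently small climbing speed, every neighborhood of $z_\omega(0)$ contains a nonempty open set of initial states for which*

$$
\liminf_{t\to\infty}\frac{|\dot\phi(t)|}{t}>0 .
$$

The condition on $G$ holds for at least one of the two ramps, and for both if the track has an axis of symmetry through the center. The centering condition holds for every track that is centrally symmetric about the hoop center, and for the pendulum when $\epsilon\le2l/5$.

### C. Feedback Regularization and PID Control

Call a controller *exact* if a robot started with zero tracking error and zero integrator state keeps zero error, whatever the initial state of the actuator. The closed loop of an exact controller contains all solutions of (1). It therefore inherits the instability and the runaway solutions above.

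This applies in particular to feedback regularization with a known model and inclination. In the coordinates $(\theta,\psi)$, the mass matrix has off-diagonal entry $m_aA$ and lower diagonal entry $m_a(j+\varrho^2)$. Let $u$ be the generalized motor force on $\psi$. Eliminating $\ddot\psi$ gives

$$
\mathbb I\,\ddot\theta=\tau_0+\tau_u,\qquad \tau_u=-\frac{A}{j+\varrho^2}\,u,
$$

where $\mathbb I(\phi,\theta)>0$ and $\tau_0$ collects the gravity and velocity terms. Set $\eta_e=r(\theta-\omega t)$, $\omega_e=\dot\theta-\omega$ and $\Gamma=\dot{\mathbb I}/(2\mathbb I)$. The counterpart of the controller of [2] is

$$
\dot o_I+\Gamma o_I=\eta_e,\qquad
\tau_u=-\tau_0-\mathbb I\,(\Gamma\omega_e+k_p\eta_e+k_d\omega_e+k_Io_I). \tag{8}
$$

**Corollary 2.** *Let Assumption 2 hold with $\Lambda(\beta)\ne0$, and fix positive gains with $k_pk_d>k_I$. For sufficiently small $|\omega|\neq0$, the periodic motion given by $z_\omega$ and zero error is locally exponentially stable in the full closed-loop state if $\omega\Lambda<0$, and unstable if $\omega\Lambda>0$. At each such speed, sufficiently small errors in the parameters and the inclination leave a nearby periodic motion of the same stability type.*

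*Proof.* The errors $(\eta_e,\omega_e,o_I)$ satisfy a homogeneous linear system whose only varying coefficient is $\Gamma$. The linearized closed loop is therefore block triangular, and one block is the linearization of (1). Along $z_\omega$ we have $\Gamma=O(\omega)$. The other block is thus a uniformly small perturbation of a constant matrix with Hurwitz characteristic polynomial $x^3+k_dx^2+rk_px+rk_I$, and is exponentially stable. Theorem 1 gives the stability type. No multiplier has modulus one, so the periodic motion and its type persist. ∎

## V. Nearly Circular Tracks

Let $0<l<r$ and $j>l(r-l)$. Consider $h=l+\epsilon f$, where $f=\sum_{n\ge1}f_n\cos(n\psi-\psi_n)$ is smooth. For $|c|<l$ put

$$
\chi_*=\arcsin\frac cl,\quad \phi_*=\chi_*-\beta,\quad A_*=j+l(l-r\cos\phi_*),\quad \Omega^2=\frac{gl\cos\chi_*}{A_*}.
$$

**Theorem 4.**

1. *Fix $\beta$ with $|c|<l$ and $\omega\ne0$ with $2\Omega/\omega\notin\mathbb Z$. For small $\epsilon$, system (1) has a periodic solution near $(\phi_*,0)$. Both multipliers have modulus $\exp(\frac12\operatorname{sgn}(\omega)\Lambda_\omega)$, where*
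$$
\Lambda_\omega=-\frac{2\pi r\epsilon^2}{A_*^3}\sum_{n\ge1}n^2f_n^2\,\frac{g\big(\nu j+(\nu-1)l^2\big)\sin\beta+n^2\omega^2jl\sin\phi_*}{\Omega^2-n^2\omega^2}+O(\epsilon^3). \tag{9}
$$
2. *For $f=\sin\psi+\frac12\sin2\psi-\frac14\sin4\psi$, the geometric gain on level ground is*
$$
\Lambda(0)=\frac{9\pi j^2\epsilon^3}{l\,(j+l^2-lr)^3}+O(\epsilon^4). \tag{10}
$$

Each numerator in (9) has the sign of $\beta$. For a pendulum with a sufficiently small offset, at a fixed nonresonant speed on a nonzero slope, exactly one direction of travel is therefore unstable. It is ascent if $|\omega|<\Omega$ and descent if $|\omega|>\Omega$.

For small $\epsilon>0$, the track in part 2 has $\Lambda(\beta)>0$ for all $\beta$ near zero. Slow rolling toward $+\mathbf e_1$ is then exponentially stable uphill, downhill and on the level, and slow rolling the other way is unstable. This also shows that both ramps are needed in statement 2 of Corollary 1.

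To indicate the size of the effect, we evaluate the leading term of (9) for the robot of [2]. It has $m_h=1$ kg, $m_a=3.28$ kg, $\mathbb I_a=0.035$ kg m², $r=0.18$ m and $l=0.14$ m, and rolls on a $20^\circ$ ramp. Then $\Omega\approx13.8$ rad/s, a rolling speed of about $2.5$ m/s. A pivot offset $\epsilon$ gives $G\approx0.19\,(\epsilon/1\text{ cm})^2$. To this order, a 1 cm offset increases the amplitude of the pendulum oscillation by about 10% per revolution of slow ascent.

## VI. Conclusions

Among convex tracks with nonsingular actuation, the constant-distance assumption is equivalent to steady slow climbing on a ramp and its mirror image. Any other track has a positive climbing gain on at least one of the two ramps, which neither the gains of an exact controller nor internal friction can change. For well-centered tracks near the static limit, this gain produces unbounded actuator velocities in the ideal rolling model.

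We have not determined whether the instability saturates on gentler slopes. The results also leave open the use of controllers that accept a transient tracking error in order to damp the actuator.

## Appendix

### A. Proof of Theorem 1

Write (1) as $\dot z=v(z,\theta,\omega)$, and define the residual of a curve $\zeta(t)$ as $R=v(\zeta,\theta,\omega)-\dot\zeta$. The frozen Jacobian at $z_0$ has determinant $-T_\phi/A>0$. Matching powers of $\omega$ therefore gives smooth periodic functions $z_1(\theta),z_2(\theta)$ such that $\bar z=z_0+\omega z_1+\omega^2z_2$ has residual $O(\omega^3)$. Here $z_1=(0,A\phi_0'+B)$, evaluated at the posture.

Define the following functions of $\theta$, also evaluated at the posture:

$$
A_0=A,\qquad N=-AT_\phi>0,\qquad \sigma=-\frac{B_\phi+A_\phi\phi_0'}{A},\qquad \lambda=\sigma+\frac{N'}{2N}.
$$

Since $\sigma=\kappa-A_0'/A_0$, we have $\int_0^{2\pi}\lambda\,d\theta=\Lambda$.

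Let $\zeta=z_0+\omega z_1+O(\omega^2)$ have residual $R$, and put $y=(\xi,\eta)=z-\zeta$. Replacing $\zeta$ by $z_0+\omega z_1$ in $v(\zeta+y)-v(\zeta)$ causes an error $O(\omega^2|y|)$. Hence, up to errors $O(|\omega||y|^2+\omega^2|y|+|R|)$,

$$
\dot\xi=\frac{\eta}{A(\phi_0+\xi,\theta)}+\omega\sigma\xi,\qquad \dot\eta=T(\phi_0+\xi,\theta).
$$

The frozen system conserves

$$
E=\tfrac12\eta^2-\int_0^\xi(AT)(\phi_0+x,\theta)\,dx=\tfrac12(\eta^2+N\xi^2)+O(|\xi|^3).
$$

With $\mathcal E=|\omega||y|^3+\omega^2|y|^2+|R||y|$, differentiation gives

$$
\dot E=\omega\lambda N\xi^2+O(\mathcal E),\qquad
\frac d{dt}(\omega\lambda A_0\xi\eta)=\omega\lambda(\eta^2-N\xi^2)+O(\mathcal E).
$$

The function

$$
W=\big(E+\tfrac12\omega\lambda A_0\xi\eta\big)\exp\int_0^\theta\Big(\frac{\Lambda}{2\pi}-\lambda(x)\Big)dx
$$

is periodic in $\theta$ and satisfies

$$
\dot W=\frac{\omega\Lambda}{2\pi}W+O(\mathcal E). \tag{11}
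$$

For small $\omega$, on a ball in $y$ of fixed radius, $W$ is strictly convex and uniformly comparable to $|y|^2$.

Suppose $\omega\Lambda<0$. After shrinking the ball and $\omega_0$, (11) yields

$$
\dot W\le-\frac{|\omega\Lambda|}{4\pi}W+C_1|R|\sqrt W. \tag{12}
$$

First take $\zeta=\bar z$. For a sufficiently large constant $C_2$, the convex sets $\{W\le C_2\omega^4\}$ are forward invariant. Brouwer's theorem, applied to the period map, gives a periodic solution $z_\omega=\bar z+O(\omega^2)$.

Now take $\zeta=z_\omega$, so that $R=0$. Then (12) gives statement 2. If $\omega\Lambda>0$, the same argument in backward time gives $z_\omega$ and the estimate in statement 3. Letting $t_0\to\infty$ in that estimate gives the uniqueness assertion.

Finally, by (11), the quadratic part $W_2$ of $W$ satisfies $\dot W_2=(\omega\Lambda/2\pi+O(\omega^2))W_2$ along the linearized flow. The monodromy thus multiplies the norm $\sqrt{W_2}$ of every vector by $\exp(\frac12\operatorname{sgn}(\omega)\Lambda+O(\omega))$. The moduli of its eigenvalues obey the same bounds. ∎

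### B. Proof of Theorem 2

Along the posture,

$$
(h+ih')e^{i\chi}=w+ic,\qquad w=h\cos\chi-h'\sin\chi=X_\phi+X_\theta .
$$

Thus $w^2=U-c^2>0$. The angle $\psi=\phi_0(\theta)-\theta$ takes every real value, and $w=h\cos\chi>0$ where $h'=0$. Hence $w=\sqrt{U-c^2}$ throughout. Differentiating $X=c$ gives $d\psi/d\theta=-w/(\varrho\cos\chi)<0$. By (3) and (5),

$$
\Lambda(\beta)=-2\int_0^{2\pi}\frac{\varrho^2h'\cos\chi}{wA}\,d\psi,\qquad e^{i\chi}=\frac{w+ic}{h+ih'}. \tag{13}
$$

The integrand extends holomorphically to a neighborhood of each admissible $\beta$, uniformly in $\psi$. So $\Lambda$ is analytic.

We compare the ramps $\pm\beta$ at the same point $\psi$ of the track. They have the same $w$, and their values of $\chi$ and $A$ are $\chi_\pm$ and $A_\pm$. From the definition of $\chi_\pm$,

$$
\cos\chi_+-\cos\chi_-=\frac{2ch'}{U},\qquad \sin(\chi_++\chi_-)=-\frac{2hh'}{U}.
$$

Expanding $\cos(\chi_\pm\mp\beta)$, the terms in $\cos\beta$ cancel and we obtain

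$$
\begin{aligned}
A_-\cos\chi_+-A_+\cos\chi_-
&=(j+\varrho h)(\cos\chi_+-\cos\chi_-)+\varrho r\sin\beta\,\sin(\chi_++\chi_-)\\
&=\frac{2rh'\sin\beta}{U}\big(\nu j+(\nu-1)\varrho h\big).
\end{aligned}
$$

Since $G(\beta)+G(-\beta)=\Lambda(-\beta)-\Lambda(\beta)$, this and (13) prove (6).

For (7), use $wU\le r^3$ and $A_\pm/\varrho\le2r+j/\varrho_{\min}$. As in Hurwitz's proof of the isoperimetric inequality, $L=\int h$ and $2\mathcal A=\int(h^2-h'^2)$. The first harmonic of $h$ has amplitude $|p_S|$. Parseval's identity therefore gives

$$
\int_0^{2\pi}h'^2\,d\psi=\int_0^{2\pi}h^2\,d\psi-2\mathcal A\ \ge\ \frac{L^2-4\pi\mathcal A}{2\pi}+\pi|p_S|^2 .
$$

The last expression vanishes only for a concentric circle.

Reflection changes the signs of $\phi,\theta,H,\beta$ and replaces $h(\psi)$ by $h(-\psi)$. By (13) it reverses the sign of $\Lambda$, and so preserves $G$. Formula (13) is also invariant under shifts of $\psi$. This proves the last assertion. ∎

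### C. Proof of Theorem 3

Area balances are a classical tool for the study of separatrix crossing [12, Ch. 6]. We apply one to the whole unstable set of $z_\omega$, which avoids following individual solutions past the saddle.

By reflection, assume $\beta>0$ and $\omega<0$. For $\beta\ge\beta_{\max}/2$, Theorem 2 and the hypothesis on $G$ give $G(\beta)\ge G_0$, with $G_0>0$ independent of $\beta$. Use the slow time $s=-\theta=|\omega|t$ and put $\gamma=-\kappa$. If $\gamma_0(s)$ is the value of $\gamma$ at the posture, then $\int_0^{2\pi}\gamma_0\,ds=G(\beta)$.

*Step 1: Fast states run away.* At fixed $\theta$ we have $A\,d\phi=j\,d\phi+q\times dq$, and the horizontal component of $q$ is $X-r\sin\beta$. Green's theorem gives $\int_0^{2\pi}A\,d\phi=2\pi j+2\mathcal A$ and

$$
\Theta\triangleq\int_0^{2\pi}AT\,d\phi=g\Big[2\pi j\,(c-p_S\times e_g)+\mathcal A\,(2c+r\sin\beta-3\,p_C\times e_g)\Big].
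$$

At $\beta_{\max}$ we have $c=h_{\min}$, so the centering condition gives $\Theta>0$ for all $\theta$. Take $\beta_1\ge\beta_{\max}/2$ large enough that this persists for $\beta>\beta_1$.

Let $\bar T=\Theta/(2\pi j+2\mathcal A)$ and $P=\int_0^\phi A(T-\bar T)\,d\phi$. The function $P$ is periodic in both angles. For $Y=H^2/2-P$, system (1) gives

$$
\dot Y=\bar TH+\omega\big((T-\bar T)B-P_\theta\big)=\bar TH+O(\omega).
$$

So for small $\omega$ there is $c_1>0$ with $\dot Y/H\ge c_1$ whenever $|H|\ge1$. Fix $H_*>0$ with $H_*^2>1+4\max|P|$.

If $H(t_0)\ge H_*$, then $Y$ increases and $H>1$ for all later times. Moreover $\sqrt Y$, and hence $\dot\phi$, grows at least linearly. If $H(t_0)\le-H_*$, the same argument gives $H\to-\infty$ in backward time.

*Step 2: The frozen wells.* For fixed $\theta$, the function $T$ has exactly two zeros on the circle, both simple. They are $\phi_0$ and a saddle $\phi_1\in(\phi_0,\phi_0+2\pi)$. The frozen system conserves $H^2/2+V$, where $V_\phi=-AT$ and $V(\phi+2\pi)=V(\phi)-\Theta$. Its closed orbits, together with the center, fill the well

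$$
\mathcal W_s=\{\phi_1-2\pi<\phi<\phi_1,\ \ H^2/2+V(\phi)<V(\phi_1)\}.
$$

Successive maxima of $V$ decrease. Therefore almost every point of the cylinder outside $\mathcal W_s$ has a frozen orbit with $H\to+\infty$.

Let $\bar a(s)=\mu(\mathcal W_s)$. If $\phi_2$ is the left end of the well, then $V(\phi_1)-V(\phi)$ equals $(\phi_1-\phi)^2(\phi-\phi_2)$ times a smooth positive function on $[\phi_2,\phi_1]$. An affine change of variable in the area integral then shows that $\bar a$ is smooth.

Label each closed orbit by the area $I$ that it encloses. Put $D(a,s)=\{I\le a\}$ and

$$
F(a,s)=\int_{D(a,s)}\gamma\,d\mu .
$$

This function is smooth for $0<a<\bar a(s)$ and continuous up to the boundary.

Let $\langle\cdot\rangle$ be the time average over the frozen orbit $I=a$. Since the frozen flow preserves $\mu$, we have $\langle x\rangle=\partial_a\int_Dx\,d\mu$ for any smooth function $x$. Differentiating $\mu(D)=a$ in $\theta$ gives $\langle I_\theta\rangle=\int_DA_\theta\,d\phi\,dH$. The divergence theorem gives $\langle BI_\phi/A\rangle=\int_DB_\phi\,d\phi\,dH$. As $\dot I=\omega(I_\theta-BI_\phi/A)$, the averaged equation is

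$$
dI/ds=F(I,s). \tag{14}
$$

We use the single-frequency averaging theorem [12, Sec. 6.1] in the following form. If a solution of (14) stays in a compact subset of $\{0<I<\bar a(s)\}$ on a bounded interval of $s$, then solutions of (1) with the same initial $I$ follow it within $O(\omega)$. This holds uniformly in the initial phase and in either direction of time.

*Step 3: The well overflows.* We need two facts.

First, the $\phi$-width of $D(a,s)$ tends to zero with $a$, uniformly in $s$ and $\beta$. Indeed, $T$ has at most two zeros on the circle even at $\beta_{\max}$. By compactness, the integral of $A|T|$ over any interval of length $\ell/4$ is at least some $c(\ell)>0$. If $D$ has width at least $\ell$, it extends at least $\ell/2$ to one side of $\phi_0$, and $V$ is monotone there. Its boundary then has $H^2/2\ge c(\ell)$ over an interval of length $\ell/4$, which bounds its area from below.

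Second, $\min_s\bar a(s)\to0$ as $\beta\to\beta_{\max}$. To see this, choose $\theta$ so that, at $\beta_{\max}$, $h=h_{\min}$ where $\chi=\pi/2$. Then $T\ge0$ for all $\phi$ at $\beta_{\max}$. For this $\theta$, the depth $\int_0^{2\pi}A\max(-T,0)\,d\phi$ of the well tends to zero.

Put $\alpha=G_0/8\pi$ and $K=\max|\gamma|+\alpha$. By the first fact there is $a_0>0$, independent of $\beta$, such that $|F(a,s)/a-\gamma_0(s)|\le\alpha$ for $0<a\le\min(a_0,\bar a(s))$. By the second, we can increase $\beta_1$ so that $\min\bar a<a_0e^{-2\pi K}$. From now on $\beta$ is fixed.

Let $a(s)$ solve

$$
a'=F(a,s)-\alpha a ,
$$

with $0<2a(0)<\bar a(0)$ and $a(0)$ so small that $D(2a(0),0)$ lies within $\delta/2$ of the posture. Here $\delta$ is the constant of Theorem 1.

Suppose that $a<\bar a$ for all $s\ge0$. Since $|a'|\le Ka$ and $\bar a$ attains its minimum in every period, it follows that $a<a_0$ for all $s\geq 0$. Then $\log a$ increases by at least $G_0-4\pi\alpha=G_0/2$ per period, a contradiction. So there is a first time $s_1$ with $a(s_1)=\bar a(s_1)$, and at that time $\bar a'\le a'$. By continuity there are $s_2>s_1$ and $c_2>0$ such that

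$$
\bar a'(s)-F(\bar a(s),s)\le-c_2\qquad(s_1\le s\le s_2). \tag{15}
$$

*Step 4: Area balance.* Let $\mathcal U_s$ be the set of states on the cylinder, at slow time $s$, whose solutions approach $z_\omega$ in backward time. By Theorem 1 it is open and contains the $\delta$-ball about $z_\omega$. It is carried by the flow, and by Step 1 it lies in $\{H>-H_*\}$.

Suppose that, along a sequence $\omega\to0$, none of these solutions ever reaches $H>H_*$. Then $\mathcal U_s\subset\{|H|\le H_*\}$. Put

$$
\Delta(s)=\bar a(s)-\mu(\mathcal U_s),\qquad e(s)=\mu(\mathcal U_s\setminus\mathcal W_s),
$$

so that $\Delta\ge-e$.

The functions $e$ are uniformly bounded, and we claim that they tend to zero pointwise. Almost every point outside $\mathcal W_s$ reaches $H>H_*$ in finite time under the frozen flow. By continuous dependence it does so under (1) for small $\omega$, and then it is not in $\mathcal U_s$. Dominated convergence proves the claim.

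Next fix $0<a_*<\bar a(s_1)$ and solve (14) backward from $I(s_1)=a_*$. The solution stays positive because $|F|\le KI$. It stays below $a(s)$ on $[0,s_1]$, because $I'>a'$ at any meeting point. By averaging, for small $\omega$ the backward flow from $s_1$ to $0$ takes the boundary of $D(a_*,s_1)$ into $D(2a(0),0)$, and hence into the $\delta$-ball about $z_\omega(0)$. The lifted flow is a homeomorphism of the plane, so it takes the whole disc into that ball. Thus $D(a_*,s_1)\subset\mathcal U_{s_1}$. Since $a_*$ is arbitrary,

$$
\limsup_{\omega\to0}\Delta(s_1)\le0 .
$$

The symmetric difference of $\mathcal U_s$ and $\mathcal W_s$ has area $\Delta+2e$. By (2) and (15), on $[s_1,s_2]$,

$$
\Delta'=\bar a'-\int_{\mathcal U_s}\gamma\,d\mu\le-c_2+K(\Delta+2e).
$$

Gronwall's inequality gives $\limsup\Delta(s_2)<0$. This contradicts $\Delta(s_2)\ge-e(s_2)\to0$.

So for every sufficiently small climbing speed, some solution approaches $z_\omega$ in backward time and reaches $H>H_*$. Its states at the times $-2\pi n/|\omega|$ tend to $z_\omega(0)$, and by periodicity each can be used as an initial state at $t=0$. Reaching $H>H_*$ is an open condition on the initial state, and Step 1 completes the proof. ∎

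### D. Proof of Theorem 4

*Part 1.* At $\epsilon=0$ the multipliers are $\exp(\pm2\pi i\Omega/|\omega|)$, which are not real. The equilibrium therefore continues smoothly to a periodic solution $\phi=\phi_*+\epsilon\xi+O(\epsilon^2)$ with complex conjugate multipliers. By (2), their product is $\exp(\operatorname{sgn}(\omega)\Lambda_\omega)$ with $\Lambda_\omega=2\pi\overline\kappa$, where the bar denotes the mean over a period.

In what follows, $f$ and its derivatives are evaluated at $\phi_*-\omega t$. Expanding (5) and using $\overline{f'}=\overline{ff'}=\overline{f'f''}=0$ gives

$$
\overline\kappa=-\frac{2l\epsilon^2}{A_*^2}\Big(A_*\overline{f''\xi}-lr\sin\phi_*\,\overline{f'\xi}\Big)+O(\epsilon^3). \tag{16}
$$

The first-order part of (1) is

$$
A_*(\ddot\xi+\Omega^2\xi)=-g(f\sin\chi_*+f'\cos\chi_*)+\omega^2\big(f''r\sin\phi_*-f'''(l-r\cos\phi_*)\big).
$$

Distinct harmonics are orthogonal in (16), so we may treat them separately. For the $n$th harmonic, $\xi=x_nf+y_nf'$ with

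$$
x_n=-\frac{g\sin\chi_*+n^2\omega^2r\sin\phi_*}{A_*(\Omega^2-n^2\omega^2)},\qquad
y_n=-\frac{g\cos\chi_*-n^2\omega^2(l-r\cos\phi_*)}{A_*(\Omega^2-n^2\omega^2)}.
$$

Its contribution to (16) is $l\epsilon^2n^2f_n^2\,(A_*x_n+lr\sin\phi_*\,y_n)/A_*^2$. Formula (9) now follows from $A_*-l(l-r\cos\phi_*)=j$ and

$$
A_*\sin\chi_*+lr\sin\phi_*\cos\chi_*=\frac{r\sin\beta}{l}\big(\nu j+(\nu-1)l^2\big).
$$

*Part 2.* Put $Q=\varrho h$. At $\beta=0$ we have $w=\sqrt U$ and $\cos\chi=h/\sqrt U$. Since $U'=2\varrho h'$, formula (13) becomes

$$
\Lambda(0)=-\oint\Phi(U,Q)\,dU,\qquad \Phi=\frac{Q}{U\big(j+Q(1-r/\sqrt U)\big)}.
$$

Expand $\Phi$ about $(l^2,l^2)$ in

$$
\tilde U=U-l^2=2l\epsilon f+O(\epsilon^2),\qquad \tilde Q=Q-l^2=l\epsilon(2f+f'')+O(\epsilon^2).
$$

Terms in $\tilde U$ alone integrate to zero. Let $J_1=\int_0^{2\pi}f'^3\,d\psi$ and $J_2=\int_0^{2\pi}f'f''^2\,d\psi$. Integration by parts gives, up to $O(\epsilon^4)$,

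$$
\begin{aligned}
\oint\tilde Q\,dU&=\int_0^{2\pi}\big(2hh'h''^2-4hh'^3\big)d\psi=2l\epsilon^3(J_2-2J_1),\\
\oint\tilde Q^2\,dU&=2l^3\epsilon^3(J_2-2J_1),\qquad
\oint\tilde Q\tilde U\,dU=-2l^3\epsilon^3J_1 .
\end{aligned}
$$

For $f'=\cos\psi+\cos2\psi-\cos4\psi$ we have $J_1=\frac{3\pi}2-\frac{3\pi}2=0$ and $J_2=\frac{3\pi}2-6\pi=-\frac{9\pi}2$. At the base point, with $A_*=j+l^2-lr$,

$$
\Phi_Q=\frac{j}{l^2A_*^2},\qquad \Phi_{QQ}=-\frac{2j(1-r/l)}{l^2A_*^3}.
$$

Therefore

$$
\Lambda(0)=-\epsilon^3J_2\,(2l\Phi_Q+l^3\Phi_{QQ})+O(\epsilon^4)=-\frac{2j^2J_2}{lA_*^3}\,\epsilon^3+O(\epsilon^4),
$$

which is (10). ∎

## References

[1] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[2] T. W. U. Madhushani, D. H. S. Maithripala and J. M. Berg, "Feedback regularization and geometric PID control for trajectory tracking of coupled mechanical systems: Hoop robots on an inclined plane," arXiv:1609.09557.

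[3] D. H. S. Maithripala and J. M. Berg, "An intrinsic PID controller for mechanical systems on Lie groups," *Automatica*, vol. 54, 2015.

[4] T. W. U. Madhushani, D. H. S. Maithripala, J. V. Wijayakulasooriya and J. M. Berg, "Semi-globally exponential trajectory tracking for a class of spherical robots," arXiv:1608.01494.

[5] V. Putkaradze and S. Rogers, "On the dynamics of a rolling ball actuated by internal point masses," arXiv:1801.09178.

[6] V. Putkaradze and S. Rogers, "On the optimal control of a rolling ball robot actuated by internal point masses," arXiv:1708.03829.

[7] A. Mohammadi, M. Maggiore and L. Consolini, "On the Lagrangian structure of reduced dynamics under virtual holonomic constraints," arXiv:1705.04428.

[8] L. Consolini, A. Costalunga and M. Maggiore, "A coordinate-free theory of virtual holonomic constraints," arXiv:1709.07726.

[9] J. C. Garrison and E. M. Wright, "Complex geometrical phases for dissipative systems," *Physics Letters A*, vol. 128, 1988.

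[10] K. Yu. Bliokh, "The appearance of a geometric-type instability in dynamic systems with adiabatically varying parameters," *Journal of Physics A*, vol. 32, 1999.

[11] E. R. Westervelt, J. W. Grizzle and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Transactions on Automatic Control*, vol. 48, 2003.

[12] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006.
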